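# A Short Proof of the Generalization Error Bound for Non-Negative Bregman Divergence Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep direct density ratio estimation* (D3RE) fits a neural network by minimizing an empirical *Bregman divergence* (BD) with a *non-negative correction*. Its generalization error bound, due to Kato & Teshima (2021), rests on a bias analysis, a symmetrization lemma for corrected risks, and an imported complexity bound for neural networks. In this paper, we give a proof that needs neither of the first two ingredients and derives the third by elementary means. The only external result it uses is McDiarmid's inequality, applied once. The resulting bound keeps the square-root dependence on the depth, has no bias term, and holds without the strict positivity assumption of the original theorem. The same starting point also gives a short proof of the $L^2$ convergence rate of D3RE.

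## 1. Introduction

Many methods of density ratio estimation (DRE) minimize an empirical BD (Sugiyama et al., 2012). With a flexible model, a part of this objective can become negative although its expectation is non-negative. Following the work of Kiryo et al. (2017) on positive-unlabeled learning, Kato & Teshima (2021) clipped this part at zero. Their main theorem (Theorem 1 there) bounds the excess BD of the resulting estimator over networks with bounded Frobenius norms.

The existing proof has two halves. The first follows Kiryo et al. (2017) and Lu et al. (2020). It centers the corrected risk at its own expectation, symmetrizes through the correction, and bounds the bias under a strict positivity assumption. The recent survey of Wang et al. (2026) also treats a corrected risk by first bounding its bias. The second half is the Rademacher complexity bound of Golowich et al. (2018), later refined by Sellke (2023). Its proof uses the contraction theorem of Ledoux & Talagrand (1991) for convex increasing functions, followed by a further concentration argument.

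We simplify both halves. First, the correction can only increase the objective, so it may be dropped at the estimator. It remains only at one deterministic function, where it costs a standard deviation. Second, a positive-homogeneous activation is a linear combination of $t$ and $|t|$. For $|t|$, contraction follows by sorting two numbers. A single moment of a random sum then finishes the argument.

Several ingredients come from earlier work. Kiryo et al. (2017) observed that the corrected risk dominates the unbiased one, and they used the Lipschitz continuity of the positive part in their symmetrization. Removing layers by homogeneity is due to Neyshabur et al. (2015). Doing so inside a rapidly growing function, in order to absorb a factor of two per layer, is the idea of Golowich et al. (2018). The decomposition into $t$ and $|t|$ also appears in Truong (2022). Our $L^2$ analysis uses the offset method of Liang et al. (2015).

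Our contributions are (1) a short proof of the generalization error bound, including the network complexity estimate, (2) removal of its bias term and positivity assumption, and (3) a short proof of the accompanying $L^2$ rate.

## 2. Problem setting

Let $p_{\mathrm{nu}}$ and $p_{\mathrm{de}}>0$ be probability densities on $\mathcal X\subset\mathbb R^d$. We observe two independent i.i.d. samples from them, of sizes $n_{\mathrm{nu}}$ and $n_{\mathrm{de}}$. The target $r^*=p_{\mathrm{nu}}/p_{\mathrm{de}}$ satisfies $\overline R:=\sup r^*<\infty$, and we fix $0<C<1/\overline R$. The hypothesis class $\mathcal H$ consists of functions from $\mathcal X$ to $I_r=(b_r,B_r)$, where $0\le b_r<\overline R<B_r$.

**Notation.** We write $\mathbb E_{\mathrm{nu}},\mathbb E_{\mathrm{de}}$ for integrals against the two densities and $\hat{\mathbb E}_{\mathrm{nu}},\hat{\mathbb E}_{\mathrm{de}}$ for the sample averages. For a generic distribution $p$ and an i.i.d. sample $X_1,\dots,X_n$, we use $\mathbb E_p$ and $\hat{\mathbb E}_p$. The symbol $g(r)$ means $g\circ r$, and $u_\pm=\max\{\pm u,0\}$. The variables $\sigma_i$ are independent uniform signs. As usual, minimizers and suprema are taken to be measurable.

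**Non-negative BD.** Let $f:I_r\to\mathbb R$ be convex and twice continuously differentiable, with bounded derivative $\partial f$. Put
$$
\ell_1(t)=t\,\partial f(t)-f(t)+A,\qquad \ell_2(t)=C\big(t\,\partial f(t)-f(t)\big)-\partial f(t),
$$
where the constant $A$ makes $\ell_1\ge0$. Define
$$
U(r)=(\mathbb E_{\mathrm{de}}-C\,\mathbb E_{\mathrm{nu}})\ell_1(r),\qquad 
\hat U(r)=(\hat{\mathbb E}_{\mathrm{de}}-C\,\hat{\mathbb E}_{\mathrm{nu}})\ell_1(r).
$$
The choice of $C$ ensures
$$
U(r)=\mathbb E_{\mathrm{de}}\big[(1-Cr^*)\ell_1(r)\big]\ge0. \tag{1}
$$
Up to an additive constant that plays no role, the population, empirical, and corrected risks are
$$
\begin{aligned}
\mathrm{BD}_f(r)&=U(r)+\mathbb E_{\mathrm{nu}}\ell_2(r),\\
\widehat{\mathrm{BD}}_f(r)&=\hat U(r)+\hat{\mathbb E}_{\mathrm{nu}}\ell_2(r),\\
\widehat{\mathrm{nnBD}}_f(r)&=\hat U(r)_++\hat{\mathbb E}_{\mathrm{nu}}\ell_2(r).
\end{aligned}
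$$

## 3. Error bounds for D3RE

### 3.1. Generalization error bound on BD

We use the following two assumptions.

**Assumption 1.**

- (i) There exist minimizers $\hat r$ of $\widehat{\mathrm{nnBD}}_f$ and $\bar r$ of $\mathrm{BD}_f$ over $\mathcal H$.
- (ii) $|\ell_1|,|\ell_2|\le B_\ell<\infty$ on $I_r$.
- (iii) $\ell_1$ and $\ell_2$ are Lipschitz on $I_r$, with constants $L_{\ell_1}$ and $L_{\ell_2}$.

**Assumption 2** (Norm-bounded networks)**.** For $p\in\{p_{\mathrm{de}},p_{\mathrm{nu}}\}$, we have $B_p:=\sup_{x\in\mathrm{supp}(p)}\|x\|<\infty$. Every $r\in\mathcal H$ has the form
$$
r(x)=W_L\varphi_{L-1}\big(W_{L-1}\cdots\varphi_1(W_1x)\big),\qquad \|W_j\|_F\le B_{W_j}.
$$
The widths are arbitrary. The fixed activations $\varphi_j$ act element-wise, are $1$-Lipschitz, and satisfy $\varphi_j(ct)=c\varphi_j(t)$ for $c\ge0$. We write $M=\prod_{j=1}^LB_{W_j}$.

These are Assumptions 3 and 4 of Kato & Teshima (2021), without their condition (iv) that $\inf_{r\in\mathcal H}U(r)>0$.

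**Theorem 1** (Generalization error bound)**.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{BD}_f(\hat r)-\mathrm{BD}_f(\bar r)\le\frac{\kappa_1}{\sqrt{n_{\mathrm{de}}}}+\frac{\kappa_2}{\sqrt{n_{\mathrm{nu}}}}+B_\ell\sqrt{2\left(\frac1{n_{\mathrm{de}}}+\frac{(2+C)^2}{n_{\mathrm{nu}}}\right)\log\frac1\delta},
$$
*where*
$$
\kappa_1=(2\sqrt{2L}+1)L_{\ell_1}MB_{p_{\mathrm{de}}},\qquad 
\kappa_2=(2\sqrt{2L}+1)(CL_{\ell_1}+L_{\ell_2})MB_{p_{\mathrm{nu}}}.
$$

This implies Theorem 1 of Kato & Teshima (2021). Their constants $\kappa_1,\kappa_2$ may depend on $C,f,B_{p_{\mathrm{de}}},B_{p_{\mathrm{nu}}},L$, and $B_{W_j}$, as ours do. Their bound has an additional positive bias term and the larger confidence term
$$
B_\ell\sqrt{8\left(\frac1{n_{\mathrm{de}}}+\frac{(1+C)^2}{n_{\mathrm{nu}}}\right)\log\frac1\delta}.
$$

**Remark 1** (Explicit constants)**.** The original proof, through its Theorem 3 and Lemma 3, yields $\kappa_1,\kappa_2$ with $8(\sqrt{2L\log2}+1)$ in place of our $2\sqrt{2L}+1$. This is more than three times larger. The factor $8$ in the $p_{\mathrm{de}}$ term is missing from the specializations printed there as Theorem 4 and Remark 5. We read this as a misprint and compare with the constants that the proof gives.

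The proof of Theorem 1 is in Appendices A and B. It starts from the following inequality.

**Observation.** Since $\widehat{\mathrm{BD}}_f(\hat r)\le\widehat{\mathrm{nnBD}}_f(\hat r)\le\widehat{\mathrm{nnBD}}_f(\bar r)$, we have
$$
\mathrm{BD}_f(\hat r)-\mathrm{BD}_f(\bar r)\le
\underbrace{(\mathrm{BD}_f-\widehat{\mathrm{BD}}_f)(\hat r)}_{\text{No correction}}
+\underbrace{(\widehat{\mathrm{nnBD}}_f-\mathrm{BD}_f)(\bar r)}_{\text{One fixed function}}. \tag{2}
$$

### 3.2. Estimation error bound on $L^2$ norm

For a strongly convex $f$, inequality (2) also gives a fast rate. The proof is in Appendix C.

**Theorem 2** ($L^2$ convergence rate)**.** *Let $\mathcal H$ be a fixed class of $I_r$-valued ReLU networks of bounded depth and width, with biases allowed. Suppose that Assumption 1 holds, $r^*\in\mathcal H$, and $f$ is $\mu$-strongly convex. Then, as $n:=\min\{n_{\mathrm{de}},n_{\mathrm{nu}}\}\to\infty$,*
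$$
\mathbb E\|\hat r-r^*\|^2_{L^2(p_{\mathrm{de}})}=\mathcal O\!\left(\frac{\log n}{n}\right).
$$

The sparse network class in Theorem 2 of Kato & Teshima (2021) is of this type. Markov's inequality therefore gives their rate $\mathcal O_{\mathbb P}(n^{-1/(2+\gamma)})$ for every $0<\gamma<2$. Appendix D covers the more general correction functions allowed in their appendix.

## 4. Conclusion

We proved the generalization error bound for D3RE from one comparison of objectives, an elementary moment bound for networks, and one concentration inequality. The non-negative correction needs to be controlled only at the population minimizer, which makes the uniform bias analysis and its positivity assumption unnecessary.

## A. Proof of Theorem 1

We use the inequality of McDiarmid (1989) in the following form. If $G$ is a function of independent variables, and changing the $i$-th variable changes $G$ by at most $c_i$, then $G\le\mathbb EG+\sqrt{\frac12\sum_ic_i^2\log(1/\delta)}$ with probability at least $1-\delta$.

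*Proof.* By (2), the excess risk is at most $G_1+G_2$, where
$$
G_1=\sup_{r\in\mathcal H}(\mathrm{BD}_f-\widehat{\mathrm{BD}}_f)(r),\qquad G_2=(\widehat{\mathrm{nnBD}}_f-\mathrm{BD}_f)(\bar r).
$$
Recall that $0\le\ell_1\le B_\ell$, $|\ell_2|\le B_\ell$, and $u\mapsto u_+$ is $1$-Lipschitz. Hence each of $G_1,G_2$ changes by at most $B_\ell/n_{\mathrm{de}}$ when a denominator point is replaced, and by at most $(2+C)B_\ell/n_{\mathrm{nu}}$ when a numerator point is replaced. McDiarmid's inequality for $G_1+G_2$ gives the confidence term. It remains to show $\mathbb E(G_1+G_2)\le(2\sqrt{2L}+1)D$, where
$$
D=\frac{L_{\ell_1}MB_{p_{\mathrm{de}}}}{\sqrt{n_{\mathrm{de}}}}+\frac{(CL_{\ell_1}+L_{\ell_2})MB_{p_{\mathrm{nu}}}}{\sqrt{n_{\mathrm{nu}}}}.
$$

For $G_1$, write
$$
(\mathrm{BD}_f-\widehat{\mathrm{BD}}_f)(r)=(\mathbb E_{\mathrm{de}}-\hat{\mathbb E}_{\mathrm{de}})\ell_1(r)+(\mathbb E_{\mathrm{nu}}-\hat{\mathbb E}_{\mathrm{nu}})(\ell_2-C\ell_1)(r). \tag{3}
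$$
Lemma 2 below, applied to each term, gives $\mathbb EG_1\le2\sqrt{2L}\,D$.

For $G_2$, we have $U(\bar r)=U(\bar r)_+$ by (1), so
$$
\mathbb EG_2=\mathbb E\big[\hat U(\bar r)_+-U(\bar r)_+\big]\le\mathbb E|\hat U(\bar r)-U(\bar r)|\le\sqrt{\operatorname{Var}\hat U(\bar r)}\le D.
$$
The last step uses independence and $\operatorname{Var}_p\ell_1(\bar r)\le(L_{\ell_1}MB_p)^2$, which holds because $0<\bar r(x)\le M\|x\|$. ∎

## B. Rademacher complexity bound

Part (a) of the next lemma is the ordinary contraction inequality, with its standard proof (Meir & Zhang, 2003). Part (b) takes the place of Theorem 4.12 of Ledoux & Talagrand (1991). It concerns only the absolute value and requires no convexity.

**Lemma 1** (Contraction)**.** *Let $I$ be an interval and let $T\subset I^n$ be non-empty and bounded. For every $K$-Lipschitz $g:I\to\mathbb R$ and every non-decreasing $\Phi:\mathbb R\to\mathbb R$,*
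$$
\begin{aligned}
&\text{(a)}\quad \mathbb E\sup_{t\in T}\sum_i\sigma_ig(t_i)\le K\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i,\\
&\text{(b)}\quad \mathbb E\,\Phi\Big(\sup_{t\in T}\sum_i\sigma_i|t_i|\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in T}\sum_i\sigma_it_i\Big).
\end{aligned}
$$

*Proof.* We replace the summands one at a time. Fix all signs except $\sigma_i$, and let $u(t)$ be the sum of the other summands. For (a),
$$
\begin{aligned}
\sup_t\{u(t)+g(t_i)\}+\sup_s\{u(s)-g(s_i)\}
&\le\sup_{t,s}\{u(t)+u(s)+K|t_i-s_i|\}\\
&=\sup_t\{u(t)+Kt_i\}+\sup_s\{u(s)-Ks_i\},
\end{aligned}
$$
by symmetry in $t$ and $s$. For (b), put $m_\pm=\sup_t\{u(t)\pm t_i\}$. Then
$$
\sup_t\{u(t)+|t_i|\}=\max\{m_+,m_-\},\qquad \sup_t\{u(t)-|t_i|\}\le\min\{m_+,m_-\}.
$$
Applying $\Phi$ and adding gives at most $\Phi(m_+)+\Phi(m_-)$. ∎

**Lemma 2** (Uniform deviation for networks)**.** *Under Assumption 2, for $p\in\{p_{\mathrm{de}},p_{\mathrm{nu}}\}$ and every $K$-Lipschitz $g:I_r\to\mathbb R$,*
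$$
\mathbb E\sup_{r\in\mathcal H}(\mathbb E_p-\hat{\mathbb E}_p)g(r)\le2KMB_p\sqrt{2L/n}.
$$

*Proof.* **Symmetrization.** Let $(X_i')$ be an independent copy of the sample. Use Jensen's inequality and exchange $X_i$ with $X_i'$ at random. Then split the supremum and apply Lemma 1(a). This gives
$$
\begin{aligned}
\mathbb E\sup_{r\in\mathcal H}(\mathbb E_p-\hat{\mathbb E}_p)g(r)
&\le\frac1n\mathbb E\sup_{r\in\mathcal H}\sum_i\sigma_i\big(g(r(X_i'))-g(r(X_i))\big)\\
&\le\frac{2K}n\mathbb E\sup_{r\in\mathcal H}\sum_i\sigma_ir(X_i).
\end{aligned} \tag{4}
$$
From now on, fix the sample points $x_1,\dots,x_n$. Let $\mathcal F_k$ consist of all real-valued networks of depth $k$ with activations $\varphi_1,\dots,\varphi_{k-1}$ and all Frobenius norms at most $1$. This class is symmetric and contains $0$. Define the non-negative variables
$$
Z_k(\sigma)=\sup_{h\in\mathcal F_k}\sum_i\sigma_ih(x_i),\qquad Y_k(\sigma)=\sup_{h\in\mathcal F_k}\sum_i\sigma_i|h(x_i)|.
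$$
By homogeneity, $\mathcal H\subset M\mathcal F_L$. It therefore suffices to prove $\mathbb EZ_L\le B_p\sqrt{2Ln}$.

**Each layer at most doubles the moment.** Take $h\in\mathcal F_{k+1}$. Let $v_j$ be the entries of $W_{k+1}$ and $w_j$ the rows of $W_k$. Normalizing the non-zero rows gives
$$
h=\sum_jv_j\|w_j\|\,\varphi_k(h_j),\qquad h_j\in\mathcal F_k,
$$
and $\sum_j|v_j|\|w_j\|\le1$ by the Cauchy–Schwarz inequality. Homogeneity also gives $\varphi_k(t)=at+b|t|$, where $|a|+|b|=\max\{|\varphi_k(1)|,|\varphi_k(-1)|\}\le1$. Thus
$$
Z_{k+1}(\sigma)\le(1-|b|)Z_k(\sigma)+|b|\max\{Y_k(\sigma),Y_k(-\sigma)\}.
$$
By convexity, the symmetry of $\sigma$, and Lemma 1(b) with $\Phi(z)=z_+^{2L}$,
$$
\mathbb EZ_{k+1}^{2L}\le(1-|b|)\,\mathbb EZ_k^{2L}+2|b|\,\mathbb EY_k^{2L}\le2\,\mathbb EZ_k^{2L}.
$$

**The first layer.** We have $Z_1=\|\sum_i\sigma_ix_i\|$. As in the classical proof of Khintchine's inequality, expand $Z_1^{2L}=(\sum_{i,j}\sigma_i\sigma_j\langle x_i,x_j\rangle)^L$. Each term is at most $B_p^{2L}$ in absolute value, and it has mean zero unless its $2L$ indices can be matched into equal pairs. There are $1\cdot3\cdots(2L-1)\le L^L$ matchings, by the AM–GM inequality, and $n^L$ choices of indices for each. Hence $\mathbb EZ_1^{2L}\le(LnB_p^2)^L$, and
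$$
(\mathbb EZ_L)^{2L}\le\mathbb EZ_L^{2L}\le2^{L-1}\,\mathbb EZ_1^{2L}\le(2LnB_p^2)^L.\qquad∎
$$

This completes the proof of Theorem 1. The remaining appendices are not needed for it.

## C. Proof of Theorem 2

Write $d_r=r-r^*$ and $\|\cdot\|=\|\cdot\|_{L^2(p_{\mathrm{de}})}$. Note that $|d_r|\le B_r$, which is finite because $f$ is strongly convex with bounded derivative.

*Proof.* Strong convexity gives
$$
\mathrm{BD}_f(r)-\mathrm{BD}_f(r^*)=\mathbb E_{\mathrm{de}}\big[f(r^*)-f(r)-\partial f(r)(r^*-r)\big]\ge\frac\mu2\|d_r\|^2.
$$
We may thus take $\bar r=r^*$ in (2). Since $u_+=u+u_-$, we obtain
$$
\frac\mu2\|d_{\hat r}\|^2\le(\mathrm{BD}_f-\widehat{\mathrm{BD}}_f)(\hat r)-(\mathrm{BD}_f-\widehat{\mathrm{BD}}_f)(r^*)+\hat U(r^*)_-.
$$
Apply Lemma 3 below to both terms of (3), with $\eta=\mu/(8(1+\overline R))$. Since $2\eta(\mathbb E_{\mathrm{de}}+\mathbb E_{\mathrm{nu}})d_r^2\le\frac\mu4\|d_r\|^2$, this yields
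$$
\frac\mu4\mathbb E\|d_{\hat r}\|^2\le\mathcal O\!\left(\frac{\log n}n\right)+\mathbb E\,\hat U(r^*)_-.
$$
If $U(r^*)>0$, the inequality $u_-\le(u-U(r^*))^2/U(r^*)$ bounds the last term by $\operatorname{Var}\hat U(r^*)/U(r^*)=\mathcal O(1/n)$. If $U(r^*)=0$, then (1) and $C\overline R<1$ force $\ell_1(r^*)=0$ almost surely under both distributions, and the last term vanishes. ∎

Lemma 3 uses two standard facts. First, ReLU networks of a fixed architecture, with arbitrary weights and biases, have finite pseudo-dimension (Bartlett et al., 2019). Second, a $[0,B]$-valued class of pseudo-dimension at most $v$ contains an $\varepsilon$-net in $L^1(Q)$ of size at most $e(v+1)(2eB/\varepsilon)^v$, for every probability measure $Q$ and $0<\varepsilon\le B$ (Haussler, 1995). Only finitely many architectures occur in $\mathcal H$. So for every sample of size $n$, it contains a $(1/n)$-net in the empirical $L^1$ distance of size at most $N_n$, where $\log N_n=\mathcal O(\log n)$.

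**Lemma 3** (Deviation with a quadratic offset)**.** *Let $\mathcal H$ be as in Theorem 2. For every distribution $p$ on $\mathcal X$, $K$-Lipschitz $g:I_r\to\mathbb R$, and $\eta>0$,*
$$
\mathbb E\sup_{r\in\mathcal H}\Big\{(\mathbb E_p-\hat{\mathbb E}_p)\big(g(r)-g(r^*)\big)-2\eta\,\mathbb E_pd_r^2\Big\}=\mathcal O\!\left(\frac{\log n}n\right).
$$

*Proof.* Put $q_r=g(r)-g(r^*)-\eta d_r^2$, so that $|q_r|\le c|d_r|$ with $c=K+\eta B_r$. The expression in braces equals
$$
(\mathbb E_p-\hat{\mathbb E}_p)q_r-\eta(\mathbb E_p+\hat{\mathbb E}_p)d_r^2.
$$
Introduce an independent copy of the sample as in (4). Exchanging $X_i$ with $X_i'$ leaves the second term unchanged, so the expected supremum is at most $\frac2n\mathbb E\sup_rS_r$, where
$$
S_r=\sum_i\big(\sigma_iq_r(X_i)-\eta d_r(X_i)^2\big).
$$
Condition on the sample and let $\lambda=2\eta/c^2$. The inequality $\cosh z\le e^{z^2/2}$ gives $\mathbb E_\sigma e^{\lambda S_r}\le1$ for every $r$. By Jensen's inequality, the expected maximum of $S_r$ over the net is at most $\lambda^{-1}\log N_n$. Finally,
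$$
|S_r-S_{r'}|\le(K+4\eta B_r)\sum_i|r(X_i)-r'(X_i)|,
$$
so $\mathbb E_\sigma\sup_rS_r\le\lambda^{-1}\log N_n+K+4\eta B_r=\mathcal O(\log n)$. ∎

## D. Other corrections and hypothesis classes

Following Lu et al. (2020), the appendix of Kato & Teshima (2021) allows $u_+$ to be replaced by any $L_\rho$-Lipschitz function $\rho\ge0$ with $\rho(u)=u$ for $u\ge0$. Such a function satisfies $L_\rho\ge1$ and
$$
0\le\rho(u)-u\le(1+L_\rho)u_-.
$$
Hence (2) still holds. So does Theorem 2, whose proof changes only by a factor $1+L_\rho$ in front of $\hat U(r^*)_-$.

The argument of Appendix A also recovers their Theorem 3, which concerns an arbitrary class with Rademacher complexity $\mathcal R_n^p=\mathbb E\sup_{r\in\mathcal H}|\frac1n\sum_i\sigma_ir(X_i)|$. We bound $\mathbb EG_1$ by (3) and (4), and we have $\mathbb EG_2\le L_\rho\mathbb E|\hat U(\bar r)-U(\bar r)|$. The function $a\mapsto\mathbb E|\sum_i\sigma_ia_i|$ is even and convex in each $a_i$, hence non-decreasing in $|a_i|$. Symmetrization therefore gives
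$$
\mathbb E\big|(\mathbb E_p-\hat{\mathbb E}_p)\ell_1(\bar r)\big|\le\frac{L_{\ell_1}}n\mathbb E\Big|\sum_i\sigma_i\big(\bar r(X_i')-\bar r(X_i)\big)\Big|\le2L_{\ell_1}\mathcal R_n^p.
$$
The bounded differences of $G_1+G_2$ are at most $4L_\rho B_\ell/n_{\mathrm{de}}$ and $4(1+L_\rho C)B_\ell/n_{\mathrm{nu}}$. Under Assumption 1 alone, we conclude that with probability at least $1-\delta$,
$$
\begin{aligned}
\mathrm{BD}_f(\hat r)-\mathrm{BD}_f(\bar r)\le{}&4L_\rho L_{\ell_1}\mathcal R_{n_{\mathrm{de}}}^{p_{\mathrm{de}}}+4(L_\rho CL_{\ell_1}+L_{\ell_2})\mathcal R_{n_{\mathrm{nu}}}^{p_{\mathrm{nu}}}\\
&+B_\ell\sqrt{8\left(\frac{L_\rho^2}{n_{\mathrm{de}}}+\frac{(1+L_\rho C)^2}{n_{\mathrm{nu}}}\right)\log\frac1\delta}.
\end{aligned}
$$
This is their bound with the complexity terms halved and the bias term removed.
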